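\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem*{mainresult}{Main Result}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vm}[1]{\boldsymbol{#1}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sN}{\mathsf{N}}

\begin{document}

\title{Limits of Stable $l_1$-Recovery Using Concatenated Orthogonal Dictionaries with Unknown Block Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovery of a sparse vector by unweighted $l_1$-minimization is studied for dictionaries made of $T$ blocks of size $M\times M$, when the block densities are unknown. Replica calculations predict that Haar orthogonal blocks gain from uneven densities. We determine, up to constant factors, how large such a gain can be as a function of the number of occupied blocks. Here $T$ is fixed, $M\to\infty$, and recovery must be stable on all supports that are evenly spread over finitely many equal cells of each block. Suppose that, for every $L$, up to $\kappa_L M$ non-zero entries in any $L$ blocks are to be recovered. Then $\sum_L\kappa_L/L=O(1)$ is necessary for any dictionary, and $\sum_L\kappa_L/L\le c$ is sufficient with orthogonal blocks. Thus the best load is of order $1/\log(\e L)$ for known $L$, and not knowing $L$ costs a factor of order $\log\log T$. For large $T$, Haar blocks fail above load $1/\log T$ for every $L$. We also construct one dictionary that serves all density profiles up to the entropy bound, apart from a constant and a power of an iterated logarithm.
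\end{abstract}

\section{Introduction}

Unions of orthonormal bases are among the oldest dictionaries used for sparse representation \cite{DH}. Given
\begin{equation}
\vm{y}=\vm{D}\vm{x}=\vm{O}_1\vm{x}_1+\dots+\vm{O}_T\vm{x}_T,
\label{eq:model}
\end{equation}
with orthogonal $M\times M$ blocks $\vm{O}_t$, one estimates the sparse vector $\vm{x}$ by the solution of \eqref{eq:model} that has the least $l_1$-norm. If $\vm{x}$ has $K$ non-zero entries, we call $K/M$ the \emph{load}. A Gaussian matrix of the same size tolerates a load of about $1/(2\log T)$ for large $T$, wherever these entries lie \cite{DT}.

Vehkaper\"a \emph{et al.} \cite{V} found by the replica method that two independent Haar blocks do better than a Gaussian matrix when one block of $\vm{x}$ is denser than the other. The user need not know which. The calculation was extended to $T$ blocks in \cite{KVC}, where the gain for a signal confined to one block is between $14\%$ and $18\%$ for $2\le T\le8$. This raises a design question: How much can one dictionary gain from uneven densities that neither its designer nor the decoder knows?

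For equal densities, unions of Haar or mutually unbiased bases have recently been shown to have the Gaussian threshold \cite{Chen}. Sharp thresholds for unequal densities are available when the decoder has side information, such as the norm of a component \cite{MT} or weights matched to the densities \cite{TR,OKH}. Model-based compressive sensing \cite{BCDH,IR} handles unknown active blocks, but it replaces the decoder. The standard converse bounds \cite{DIPW,FPRU} hold for all matrices and rest on packing arguments. Applied here, they treat each number of occupied blocks separately and show no conflict between different numbers.

We show that there is such a conflict and determine it up to constants, for the notion of \emph{stable} recovery defined in Section~\ref{sec:problem}. The main result is that \emph{loads $\kappa_L$ for $L=1,\dots,T$ occupied blocks are simultaneously attainable, up to a constant factor, exactly when $\sum_L\kappa_L/L$ is bounded}. The converse holds for arbitrary matrices, and the matching dictionary has the form \eqref{eq:model}. The condition plays the role that Kraft's inequality has in universal coding of the integers \cite{Elias}. It implies that the gain found in \cite{V,KVC} can be raised to a factor of order $\log T$. It also implies that no dictionary is optimal within a constant factor for all $L$ at once as $T$ grows.

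The converse uses the exponential measure of a norm, which Hardt and Talwar \cite{HT} employed in differential privacy. The construction is inspired by the Kneser and hypercube examples of Ruzsa--Szemer\'edi graphs, as presented in \cite{FHS}.

\section{Problem Setting}
\label{sec:problem}

Fix $T\ge2$ and write $[T]=\{1,\dots,T\}$. Logarithms are natural. A \emph{profile} is a vector $\vm{\rho}\in[0,1]^T$ of block densities. Its load is $\sum_t\rho_t$, and block $t$ is \emph{active} if $\rho_t>0$. The decoder is always
\begin{equation}
\min_{\tilde{\vm{x}}}\ \|\tilde{\vm{x}}\|_1\quad\text{s.t.}\quad\vm{D}\tilde{\vm{x}}=\vm{D}\vm{x}.
\label{eq:bp}
\end{equation}

For $0\le\gamma<1$, the matrix $\vm{D}$ is \emph{$\gamma$-stable} on an index set $S$ if
\begin{equation}
\|\vm{h}_S\|_1\le\gamma\|\vm{h}_{S^c}\|_1\quad\text{for all }\vm{h}\in\ker\vm{D}.
\label{eq:nsp}
\end{equation}
This is the usual stable null space property. It bounds the $l_1$-error of \eqref{eq:bp} by $2\frac{1+\gamma}{1-\gamma}\|\vm{x}_{S^c}\|_1$ \cite[Ch.~4]{FR}, so vectors supported on $S$ are recovered exactly.

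Let $V$ be the row space of $\vm{D}$. Under \eqref{eq:nsp}, each sign pattern $\vm{s}$ on $S$ has a \emph{certificate}
\begin{equation}
\vm{u}\in V,\qquad\vm{u}_S=\vm{s},\qquad\|\vm{u}_{S^c}\|_\infty\le\gamma.
\label{eq:cert}
\end{equation}
Indeed, the functional $\vm{h}_{S^c}\mapsto-\langle\vm{s},\vm{h}_S\rangle$, $\vm{h}\in\ker\vm{D}$, is well defined and has norm at most $\gamma$. A Hahn--Banach extension gives $\vm{u}_{S^c}$.

Let $M=Jn$ and split each block into $J$ \emph{cells} of $n$ indices. A support is \emph{$\vm{\rho}$-balanced} if it has at most $\rho_tn$ elements in each cell of block $t$, for every $t$. A set $\cP$ of profiles is \emph{$\gamma$-achievable} if there is a $J$ such that, for all large $n$, some real $M\times TM$ matrix is $\gamma$-stable on all $\vm{\rho}$-balanced supports for all $\vm{\rho}\in\cP$. It is \emph{orthogonally achievable} if this holds with $\gamma=1/2$ and orthogonal blocks. The number $J$ may depend on $T$ and $\cP$.

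Achievability implies typical recovery in the model of \cite{V}, where the entries of $\vm{x}$ are independent and those of $\vm{x}_t$ have the law
\begin{equation}
(1-\rho_t)\delta_0+\rho_t\,\mathcal{N}(0,1).
\label{eq:prior}
\end{equation}
By the Chernoff bound, the support is $(1+\varepsilon)\vm{\rho}$-balanced with probability $1-\e^{-\Omega(n)}$ for any fixed $\varepsilon>0$. If $(1+\varepsilon)\vm{\rho}\in\cP$, recovery is therefore exact with that probability.

We consider two sets of profiles. Given $1\ge\kappa_1\ge\dots\ge\kappa_T\ge0$, let $\cP_{\vm{\kappa}}$ contain the profiles that, for some $L$, have at most $L$ active blocks and load at most $\kappa_L$. Given $\nu\ge0$ and $c>0$, let $\cE_\nu(c)$ contain all profiles with
\begin{equation}
\sum_{t:\rho_t>0}\rho_t\log\frac{\e}{\rho_t}\Big[\log\log\frac{\e^{\e}}{\rho_t}\Big]^{\nu}\le c.
\label{eq:entropyset}
\end{equation}

\begin{remark}
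\label{rem:entropy}
The case $\nu=0$ is the entropy bound, which holds even for a single known profile. Certificates of distinct signed supports are $(1-\gamma)$-separated points in the unit ball of $(V,\|\cdot\|_\infty)$. By comparing volumes, there are at most $(1+\frac{2}{1-\gamma})^M$ of them. Counting balanced signed supports and letting $n\to\infty$ gives $\sum_t\rho_t\log(2/\rho_t)\le\log(1+\frac{2}{1-\gamma})$.
\end{remark}

\section{Analysis}

We first examine a random vector in the row space of an arbitrary dictionary. Stability for $L$ active blocks forces a gap between two of its order statistics, and the gaps for different $L$ add up. We then give a dictionary that meets the resulting bound.

\subsection{Gaps Between Order Statistics}

Draw $\vm{v}\in V$ with density proportional to $\e^{-\|\vm{v}\|_\infty}$. Then $\|\vm{v}\|_\infty$ has a Gamma law with mean $\dim V\le M$. Let $v_{\cC}(i)$ be the $i$th largest signed entry of $\vm{v}$ in the cell $\cC$, with ties broken by index. Average over all $TJ$ cells to get
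\begin{equation}
\phi(i)=\frac{1}{TJ}\sum_{\cC}\E\,v_{\cC}(i),\qquad i\in[n].
\end{equation}
The function $\phi$ is non-increasing and $|\phi|\le M$.

\begin{lemma}
\label{lem:gap}
Let $B=512$, $L\in[T]$, and let $k$ be an integer with $1\le k\le n/B$. Suppose that $\vm{D}$ is $\gamma$-stable on every support that meets at most $L$ blocks and has at most $k$ elements per cell. Then
\begin{equation}
\phi(k)-\phi(Bk)\ge\tfrac14(1-\gamma)\,kLJ.
\label{eq:gap}
\end{equation}
\end{lemma}

\begin{proof}
Fix $L$ blocks, consider only their $LJ$ cells, and put $K=kLJ$. For each support $S$ in these cells with at most $k$ elements per cell, fix a certificate $\vm{u}^S$ of the all-plus pattern. Call a cell \emph{crowded} if
\[
v_{\cC}(k)-v_{\cC}(Bk)<(1-\gamma)K.
\]
Let $E\subset V$ be the event that at least half of the cells are crowded.

For $\vm{v}\in E$, call $S$ \emph{admissible} if it takes $k$ of the $Bk$ largest positions in each crowded cell, and nothing else. Let $E_S$ be the set of $\vm{v}\in E$ for which $S$ is admissible. Since $\binom{Bk}{k}\ge B^k$, every $\vm{v}\in E$ lies in at least $B^{K/2}$ of the sets $E_S$.

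Let $\vm{v}\in E_S$ and $\vm{v}'=\vm{v}+K\vm{u}^S$. In a crowded cell, the entries of $\vm{v}'$ on $S$ are at least
\[
v_{\cC}(Bk)+K>v_{\cC}(k)+\gamma K.
\]
At a position that is neither in $S$ nor among the $k$ largest of $\vm{v}$, the entry of $\vm{v}'$ is at most $v_{\cC}(k)+\gamma K$. So in every cell, $S$ lies among the $2k$ largest positions of $\vm{v}'$. It follows that a given $\vm{v}'$ belongs to at most $4^K$ of the sets $E_S+K\vm{u}^S$.

Translation by $K\vm{u}^S$ changes the density by a factor of at most $\e^K$. Hence
\begin{align*}
B^{K/2}\Pr(E)&\le\sum_S\Pr(E_S)\\
&\le\e^K\sum_S\Pr(E_S+K\vm{u}^S)\le(4\e)^K.
\end{align*}
As $4\e/\sqrt{B}<1/2$, we get $\Pr(E)\le1/2$. The expected gap $v_{\cC}(k)-v_{\cC}(Bk)$, averaged over the $LJ$ cells, is thus at least $(1-\gamma)K/4$. Averaging over the choice of the $L$ blocks gives \eqref{eq:gap}.
\end{proof}

Now assume that $\cP_{\vm{\kappa}}$ is $\gamma$-achievable. For $j\ge1$ with $B^j\le T$, set $k_j=\lfloor n\kappa_{B^j}/B^j\rfloor$. Then $Bk_1\le n$, and $Bk_{j+1}\le k_j$ because $\vm{\kappa}$ is non-increasing. Apply Lemma~\ref{lem:gap} with $L=B^j$ whenever $k_j\ge1$. The intervals $[k_j,Bk_j]$ have disjoint interiors, so the left sides of \eqref{eq:gap} sum to at most $2M$. Dividing by $M=Jn$ and letting $n\to\infty$ yields
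\begin{equation}
\sum_{j\ge1:\,B^j\le T}\kappa_{B^j}\le\frac{8}{1-\gamma}.
\end{equation}
Since $\kappa_1\le1$ and $\sum_{B^j\le L<B^{j+1}}1/L\le1+\log B$, we obtain
\begin{equation}
\sum_{L=1}^T\frac{\kappa_L}{L}\le(1+\log B)\Big(1+\frac{8}{1-\gamma}\Big)\le\frac{66}{1-\gamma}.
\label{eq:converse}
\end{equation}
Only the \emph{flat} profiles, with $L$ entries equal to $\kappa_L/L$ and the others zero, were used.

\subsection{Multilevel Dictionary}

The dictionary devotes a group of rows to each of several \emph{levels}. A level has an integer $L\ge1$, an integer $r\ge2$ and a real $\lambda\in(0,1]$ as parameters. The fraction of rows that it uses does not depend on $T$. The following statement is proved in Appendix~\ref{app:construction}.

\begin{proposition}
\label{prop:levels}
There is an absolute constant $c_0>0$ with the following property. Let finitely many levels $(L_j,r_j,\lambda_j)$ satisfy
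\begin{equation}
\sum_jr_j\lambda_j\log\frac{\e L_jr_j}{\lambda_j}\le c_0.
\label{eq:budget}
\end{equation}
For every $T$ there is a $J$ such that, for all large $n$, some dictionary of the form \eqref{eq:model} obeys
\begin{equation}
\|\vm{h}_S\|_1\le\Big(14\sqrt{\frac{\kappa}{\lambda_j}}+\frac{11}{r_j}\Big)\|\vm{h}\|_1,\qquad\vm{h}\in\ker\vm{D}.
\label{eq:level}
\end{equation}
This holds for every $j$ and every support $S$ that is balanced for a profile with load $\kappa$ and at most $L_j$ active blocks.
\end{proposition}

A bound $\|\vm{h}_S\|_1\le\|\vm{h}\|_1/3$ is the same as $1/2$-stability. It remains to choose the levels.

Consider first $\cP_{\vm{\kappa}}$, and assume $\sum_L\kappa_L/L\le c$ for a small $c$. Put $L_j=2^{2^j}$, $I_0=\{1,2\}$ and $I_j=\{L_{j-1}+1,\dots,L_j\}$. If $I_j$ meets $[T]$, let $\bar\kappa_j$ be the largest $\kappa_L$ with $L\in I_j\cap[T]$. For $j\ge1$ we have $\bar\kappa_j\le\kappa_L$ on $I_{j-1}$, and $\sum_{L\in I_{j-1}}1/L\ge2^j/8$. Therefore $\sum_j2^j\bar\kappa_j\le9c$.

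For each $j$ with $\bar\kappa_j>0$, take the level $(L_j,66,84^2\bar\kappa_j)$. The factor in \eqref{eq:level} is then at most $1/3$ for $\kappa\le\bar\kappa_j$. To check \eqref{eq:budget}, use the inequality
\[
x\log(1/x)\le x\log(1/y)+y
\]
with $x=\bar\kappa_j$ and $y=c\,\e^{-2^j}$. It shows that the sum in \eqref{eq:budget} is $O(c\log(1/c))$. Hence $\cP_{\vm{\kappa}}$ is orthogonally achievable if $c$ is a small enough absolute constant.

Consider next $\cE_\nu(c)$ with $\nu>3$ and $c\le1/2$, and put $q=\nu/3>1$. Take
\[
L_j=2^{2^{j+1}},\quad r_j=\lceil A(j+1)^q\rceil,\quad\lambda_j=\frac{\eta\,2^{-j}}{(j+1)^{2q}}
\]
for $0\le j\le j_*$, where $j_*$ is the first index with $L_{j_*}\ge T$. Choose $A$ so that $\sum_{j\ge0}11/r_j\le1/6$. For $\eta\le1/2$, the $j$th term of \eqref{eq:budget} is $O_\nu(\eta\log(1/\eta)(j+1)^{-q})$. So \eqref{eq:budget} holds for some $\eta$ that depends only on $\nu$.

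Given $\vm{\rho}\in\cE_\nu(c)$, put block $t$ in class $j<j_*$ if $2^{-2^{j+1}}<\rho_t\le2^{-2^j}$. Put the other active blocks in class $j_*$. Since the load is at most $1/2$, class $j$ has at most $L_j$ blocks, all of density at most $2^{-2^j}$. By \eqref{eq:entropyset}, the loads $\kappa^{(j)}$ of the classes satisfy $\sum_j\kappa^{(j)}2^j(j+1)^{3q}\le C_\nu c$. The Cauchy--Schwarz inequality gives
\[
\sum_j\sqrt{\frac{\kappa^{(j)}}{\lambda_j}}\le\Big(\frac{C_\nu c}{\eta}\sum_{j\ge0}(j+1)^{-q}\Big)^{1/2},
\]
which is at most $1/84$ if $c$ is small in terms of $\nu$. Now apply \eqref{eq:level} to the part of a balanced support in each class, and add. The result is $\|\vm{h}_S\|_1\le\|\vm{h}\|_1/3$.

Finally, let $\nu\le1$ and $c>0$. For some $c'>0$ independent of $T$, the set $\cE_\nu(c)$ contains all flat profiles with $\kappa_L=c'/[\log(\e L)\log\log(\e^{\e}L)]$. For this sequence $\sum_L\kappa_L/L$ diverges, so \eqref{eq:converse} fails for large $T$. We have proved the following.

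\begin{mainresult}
Let $T\ge2$, $1\ge\kappa_1\ge\dots\ge\kappa_T\ge0$ and $0\le\gamma<1$.
\begin{enumerate}
\item[(i)] If $\cP_{\vm{\kappa}}$ is $\gamma$-achievable, then
\[
\sum_{L=1}^T\frac{\kappa_L}{L}\le\frac{66}{1-\gamma}.
\]
\item[(ii)] There is an absolute constant $c_*>0$ such that $\cP_{\vm{\kappa}}$ is orthogonally achievable whenever
\[
\sum_{L=1}^T\frac{\kappa_L}{L}\le c_*.
\]
\item[(iii)] For each $\nu>3$ there is a $c_\nu>0$ such that $\cE_\nu(c_\nu)$ is orthogonally achievable for every $T$. For $\nu\le1$ and any $c>0$, the set $\cE_\nu(c)$ is not $\gamma$-achievable once $T$ is large.
\end{enumerate}
\end{mainresult}

\begin{remark}
\label{rem:nocells}
The cells serve only to make the blocks exactly orthogonal. For any $\delta\in(0,1)$, part (ii) holds with $J=1$ and with blocks whose singular values lie in $[1-\delta,1+\delta]$, if $c_*$ may depend on $\delta$; see Appendix~\ref{app:construction}. Part (i) includes $J=1$. So the same condition governs stable recovery of \emph{all} vectors with at most $\kappa_LM$ non-zero entries in at most $L$ blocks.
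\end{remark}

\subsection{Examples}

Take $\gamma=1/2$. Suppose first that at most $L$ blocks are active and that $L$ is known. Parts (i) and (ii), applied to a sequence that is constant up to $L$ and zero afterwards, show that the best load is $\Theta(1/\log(\e L))$, whatever $T\ge L$ is. In particular, a signal that is sparse in an unknown pair among the $T$ bases can be recovered at constant load, for any split between the two.

Haar blocks are far from this limit, as the following bound from Appendix~\ref{app:rotations} shows.

\begin{proposition}
\label{prop:haar}
Let $T$ exceed an absolute constant, let the blocks be independent Haar orthogonal matrices, and let $\vm{x}$ be drawn independently from \eqref{eq:prior}. If $\sum_t\rho_t>1/\log T$, then the probability that $\vm{x}$ solves \eqref{eq:bp} tends to zero as $M\to\infty$.
\end{proposition}

The designed dictionary thus improves on the ensemble of \cite{V,KVC} by a factor of order at least $\log T/\log(\e L)$.

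Suppose next that $L$ is unknown, and that we ask for the load $\kappa_L=\theta/\log(\e L)$ for every $L$. For large $T$, the sum $\sum_L\kappa_L/L$ is of order $\theta\log\log T$. The best efficiency is therefore
\begin{equation}
\theta=\Theta(1/\log\log T).
\end{equation}
Alternatively, the loss can be placed on the large values of $L$. Loads proportional to $1/(\log(\e L)[\log\log(\e^{\e}L)]^{\nu})$ are achievable with a constant independent of $T$ if and only if $\nu>1$.

\section{Conclusions and Discussion}

We characterized, up to constants, the loads that unweighted $l_1$-minimization can stably recover as a function of the number of active blocks. Concatenated orthogonal matrices are optimal among all dictionaries in this sense, while for large $T$ the Haar ensemble is not.

The results concern the dependence on $T$ and $L$. The constants are not optimized and do not improve the numerical thresholds of \cite{V} for $T=2$. The construction needs $M$ to be at least exponential in $T$. The converse assumes stability on all balanced supports, so it does not cover recovery that is merely exact or that holds only for most supports. The exponents $1<\nu\le3$ in part (iii) are left open.

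\appendices

\section{Construction of the Dictionary}
\label{app:construction}

Let $Q>r$ be integers, let $\Omega=\Z_Q^T$, and let $\vm{e}_t\in\Omega$ be the $t$th unit vector. In \emph{layer} $a\in[r]$, give the pair $(t,\omega)\in[T]\times\Omega$ the label
\begin{equation}
\ell_a(t,\omega)=(\omega+a\vm{e}_t,\ \omega_t)\in\Omega\times\Z_Q.
\end{equation}
For an array $\vm{h}=(\vm{h}_{t,\omega})$ of vectors of a common length, let $(\vm{G}_a\vm{h})_{f,b}$ be the sum of the $\vm{h}_{t,\omega}$ with $\ell_a(t,\omega)=(f,b)$. Clearly $\|\vm{G}_a\vm{h}\|_1\le\|\vm{h}\|_1$.

Fix a set $\cA$ of at most $L$ blocks. Call $(t,\omega)$, $t\in\cA$, \emph{isolated} if $\omega_{t'}-\omega_t\notin[r]$ modulo $Q$ for all $t'\in\cA\setminus\{t\}$. In each block of $\cA$, the fraction of pairs that are not isolated is at most $Lr/Q$.

\begin{lemma}
\label{lem:labels}
If $\vm{s}$ is supported on the blocks in $\cA$, then for all $\vm{h}$,
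\begin{equation}
\Big|\langle\vm{s},\vm{h}\rangle-\frac1r\sum_{a=1}^r\langle\vm{G}_a\vm{s},\vm{G}_a\vm{h}\rangle\Big|\le\frac{L}{r}\|\vm{s}\|_\infty\|\vm{h}\|_1.
\label{eq:labels}
\end{equation}
If $\vm{s}$ is supported on isolated pairs, $L$ may be replaced by $1$. Moreover, each $\ell_a$ is injective on every block and on the set of isolated pairs.
\end{lemma}

\begin{proof}
Injectivity on a block is clear. Call $(t,\omega)$ and $(t',\xi)$, $t\ne t'$, \emph{partners} in layer $a$ if their labels there agree. In that case
\[
\xi=\omega+a\vm{e}_t-a\vm{e}_{t'},\quad\xi_{t'}=\omega_t,\quad\omega_{t'}-\omega_t=a.
\]
So $(t,\omega)$ and $t'$ determine both $a$ and $\xi$. Over all layers together, a pair thus has at most one partner in each other block. The $(t,\omega)$ component of $r^{-1}\sum_a\vm{G}_a^{\trans}\vm{G}_a\vm{s}-\vm{s}$ is $1/r$ times the sum of $\vm{s}$ over the partners of $(t,\omega)$. This proves \eqref{eq:labels}.

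Suppose that $(t,\omega)$ has a partner $(t',\xi)$ with $t'\in\cA$, and another partner in a block $t''\in\cA$. Then $\xi_{t''}-\xi_{t'}=\omega_{t''}-\omega_t\in[r]$, so $(t',\xi)$ is not isolated. Every pair therefore has at most one isolated partner, which gives the second claim. The last claim holds because an isolated pair has no partner in $\cA$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:levels}]
\emph{Parameters.} For a level $(L,r,\lambda)$, put
\begin{gather*}
Q=\lceil L^4r^3/\lambda\rceil,\qquad\Omega=\Z_Q^T,\\
k=\lceil\lambda n\rceil,\qquad k'=\lceil|\Omega|k/L\rceil.
\end{gather*}
Note that $Q>rL$. Let $p$ be the least multiple of $rL$ with $p\ge2C_1rk\log(\e Q^2/\lambda)$, where $C_1$ is the constant in Lemma~\ref{lem:rotation} below. For large $n$ we have $p/n=O(r\lambda\log(\e Lr/\lambda))$ with an absolute constant. If $c_0$ is small, \eqref{eq:budget} thus gives $2\sum_jp_j\le n$.

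Index the cells of each block by $\prod_j(\Omega_j\times\Omega_j)$, so that $J=\prod_jQ_j^{2T}$. Draw one Haar orthogonal $n\times n$ matrix $\vm{W}$. Give each level two submatrices $\vm{U},\vm{U}'$ of $p$ rows of $\vm{W}$, with all these row sets disjoint.

The map $\vm{O}_t$ first applies $\vm{W}$ to every cell. For each submatrix, it then applies an orthogonal map to the outputs of that submatrix, collected over all cells. The remaining outputs are left unchanged. Hence $\vm{O}_t$ is orthogonal.

We describe these maps for one level. They act in the same way for each value of the cell coordinates of the other levels. We fix and suppress those coordinates, since the final inequality can be summed over them. A cell is then written $(t,\omega,\omega')$.

\emph{First stage.} Draw independent Haar matrices $\vm{R}_b\in O(p)$, $b\in\Z_Q$. Let $\vm{P}_1,\dots,\vm{P}_r$ select $r$ disjoint sets of $p/r$ coordinates. Block $t$ sends
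\[
\vm{P}_a\vm{R}_{\omega_t}\vm{U}\vm{h}_{t,\omega,\omega'}\quad\text{to the rows }(a,\omega+a\vm{e}_t,\omega').
\]
This is a rotation in each cell followed by a permutation, so it is orthogonal. The rows $(a,f,\omega')$ of $\vm{D}\vm{h}$ equal
\begin{equation}
\sum_b\vm{P}_a\vm{R}_b\vm{U}\vm{g}_b,\qquad\vm{g}_b=(\vm{G}_a\vm{h})_{f,b,\omega'}\in\R^n.
\label{eq:stage1}
\end{equation}

\emph{Second stage.} Repeat this with $rL$ layers, with $\omega'$ in place of $\omega$, and with $\vm{I}_\Omega\otimes\vm{U}'$ in place of $\vm{U}$. The rotations $\vm{R}'_b\in O(|\Omega|p)$ now mix all values of $\omega$. Marking the corresponding maps with primes, the rows $(a,f)$ equal
\begin{equation}
\sum_b\vm{P}'_a\vm{R}'_b(\vm{I}_\Omega\otimes\vm{U}')\vm{g}_b,\quad\vm{g}_b=(\vm{G}'_a\vm{h})_{f,b}\in\R^{|\Omega|n}.
\label{eq:stage2}
\end{equation}

\emph{Kernel estimates.} The choice of $p$ lets us apply Lemma~\ref{lem:rotation} at sparsity $k$ to $\vm{U}$ and $\vm{U}'$ themselves, as rows of one Haar matrix. It also applies to \eqref{eq:stage1} at sparsity $k$. It applies to \eqref{eq:stage2} at sparsity $k'$, since $k'\le2|\Omega|k/L$ for large $n$ and $Q|\Omega|n/k'\le Q^2/\lambda$. The number of these events does not depend on $n$, so for large $n$ we may fix a realization in which all of them hold. Lemma~\ref{lem:split} then gives
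\begin{align}
\text{\eqref{eq:stage1} vanishes}&\ \Rightarrow\ \|\vm{g}\|_2\le10\|\vm{g}\|_1/\sqrt{k},\label{eq:k1}\\
\vm{U}'\vm{g}=\vm{0}&\ \Rightarrow\ \|\vm{g}\|_2\le4\|\vm{g}\|_1/\sqrt{k},\label{eq:k2}\\
\text{\eqref{eq:stage2} vanishes}&\ \Rightarrow\ \|(\vm{I}\otimes\vm{U}')\vm{g}\|_2\le4\|\vm{g}\|_1/\sqrt{k'}.\label{eq:k3}
\end{align}
For \eqref{eq:k1}, the two-sided bounds for $\vm{U}$ and for \eqref{eq:stage1} are multiplied, which gives $\beta/\alpha=9$ in Lemma~\ref{lem:split}.

Let $\vm{h}\in\ker\vm{D}$, let $S$ be as in the proposition, and let $\cA$ be the set of active blocks. We may assume $\kappa\le\lambda/16$, as \eqref{eq:level} is trivial otherwise. Let $\vm{s}$ equal $\operatorname{sign}\vm{h}$ on $S$ and zero elsewhere, so that $\|\vm{h}_S\|_1=\langle\vm{s},\vm{h}\rangle$. Write $\vm{s}=\vm{s}'+\vm{s}''$, where $\vm{s}'$ is the part on the cells for which $(t,\omega)$ is isolated in the first stage.

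\emph{The isolated part.} Fix $(a,f,\omega')$. The vector $((\vm{G}_a\vm{s}')_{f,b,\omega'})_b$ collects at most one cell from each active block. By Lemma~\ref{lem:labels}, these cells have distinct labels. Since $S$ is balanced, the squared Euclidean norm of this vector is at most $\kappa n$. Using \eqref{eq:k1} and summing over $(f,\omega')$ gives $|\langle\vm{G}_a\vm{s}',\vm{G}_a\vm{h}\rangle|\le10\sqrt{\kappa/\lambda}\,\|\vm{h}\|_1$. By Lemma~\ref{lem:labels},
\begin{equation}
\langle\vm{s}',\vm{h}\rangle\le\big(10\sqrt{\kappa/\lambda}+1/r\big)\|\vm{h}\|_1.
\label{eq:part1}
\end{equation}

\emph{The remainder.} By \eqref{eq:k2} and duality, every $\vm{z}\in\R^n$ is within $l_\infty$-distance $4\|\vm{z}\|_2/\sqrt{k}$ of the row space of $\vm{U}'$. Replace each non-zero cell of $\vm{s}''$ by such an approximation, and call the result $\tilde{\vm{s}}$. Then
\[
\|\tilde{\vm{s}}-\vm{s}''\|_\infty\le4\sqrt{\kappa/\lambda},\qquad\|\tilde{\vm{s}}\|_\infty\le2.
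\]
Fix $(a,f)$ and let $\vm{u}=((\vm{G}'_a\tilde{\vm{s}})_{f,b})_b$. It is a sum of at most $L$ vectors, one for each active block. Each involves only non-isolated values of $\omega$, so it has at most $(Lr/Q)|\Omega|n$ non-zero entries. Hence $\|\vm{u}\|_2\le2L\sqrt{Lr|\Omega|n/Q}$.

The vector $\vm{u}$ lies in the row space of $\vm{I}\otimes\vm{U}'$, whose rows are orthonormal. For $\vm{g}$ as in \eqref{eq:stage2}, the estimate \eqref{eq:k3} therefore yields
\[
|\langle\vm{u},\vm{g}\rangle|\le\frac{4\|\vm{u}\|_2}{\sqrt{k'}}\|\vm{g}\|_1\le8\sqrt{\frac{L^4r}{Q\lambda}}\,\|\vm{g}\|_1\le\frac8r\|\vm{g}\|_1.
\]
Sum over $f$ and apply \eqref{eq:labels} with $rL$ layers. This gives $\langle\tilde{\vm{s}},\vm{h}\rangle\le(8/r+2/r)\|\vm{h}\|_1$, and so
\begin{equation}
\langle\vm{s}'',\vm{h}\rangle\le\big(4\sqrt{\kappa/\lambda}+10/r\big)\|\vm{h}\|_1.
\label{eq:part2}
\end{equation}
Adding \eqref{eq:part1} and \eqref{eq:part2} proves \eqref{eq:level}.
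\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:nocells}]
Use the levels chosen for part (ii). Assume first that $\prod_jQ_j^{2T}$ divides $M$, and view $\vm{G}_a$ and $\vm{G}'_a$ as maps from $\R^{TM}$ to $\R^{QM}$. Follow each of them by an independent standard Gaussian matrix with $O(k\log(\e QM/k))$ rows. Here $k=\lceil\lambda M\rceil$ in the first stage and $k=\lceil\lambda M/L\rceil$ in the second. By the restricted isometry property \cite{BDDW} and Lemma~\ref{lem:split}, with high probability $\|\vm{g}\|_2\le4\|\vm{g}\|_1/\sqrt{k}$ on the kernel of each Gaussian matrix.

For any support of size at most $\kappa M$ in $L$ blocks, we have $\|\vm{G}_a\vm{s}'\|_2\le\sqrt{\kappa M}$ and $\|\vm{G}'_a\vm{s}''\|_2\le L\sqrt{LrM/Q}$. As above, Lemma~\ref{lem:labels} gives \eqref{eq:level}, now with the factor $4\sqrt{\kappa/\lambda}+6/r$. For other large $M$, build the matrix for the next multiple and delete the surplus columns, which preserves this bound.

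The total number $m$ of rows is at most $\delta^2M/4$ if $c_*$ is small in terms of $\delta$. The labels are injective on each block, so each block of the stacked matrix is a standard Gaussian $m\times M$ matrix. After division by $\sqrt{M}$, its singular values lie in $[1-\delta,1+\delta]$ with high probability \cite[Ch.~9]{FR}. Complete each block by $M-m$ orthonormal rows orthogonal to its existing rows. Adding rows only shrinks the kernel.
\end{proof}

\section{Random Rotations}
\label{app:rotations}

We use concentration on products of spheres \cite{Ledoux}. Let $F$ be a $1$-Lipschitz function, in the Euclidean norm, of any number of independent uniform unit vectors in $\R^p$, $p\ge2$. Then, for an absolute constant $c>0$,
\begin{equation}
\Pr(|F-\E F|>z)\le2\e^{-cpz^2}.
\label{eq:conc}
\end{equation}
In particular, $\operatorname{Var}F=O(1/p)$. The next two lemmas adapt the standard derivation of the Kashin--Garnaev--Gluskin bound from restricted isometries \cite{BDDW,FR}.

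\begin{lemma}
\label{lem:rotation}
There is an absolute constant $C_1$ with the following property. Fix $\vm{U}\in\R^{p\times d}$, let $\vm{P}$ select $m$ of $p$ coordinates, and let $\vm{R}_1,\dots,\vm{R}_Q\in O(p)$ be independent Haar matrices. For $\vm{g}\in(\R^d)^Q$ put
\[
\vm{\Phi}\vm{g}=\sum_b\vm{P}\vm{R}_b\vm{U}\vm{g}_b,\qquad\sN(\vm{g})^2=\sum_b\|\vm{U}\vm{g}_b\|_2^2.
\]
If $1\le k\le Qd$ and $m\ge C_1k\log(\e Qd/k)$, then with probability $1-2\e^{-\Omega(m)}$ all $k$-sparse $\vm{g}$ satisfy
\[
\tfrac12\sN(\vm{g})\le\sqrt{p/m}\,\|\vm{\Phi}\vm{g}\|_2\le\tfrac32\sN(\vm{g}).
\]
\end{lemma}

\begin{proof}
Fix $\vm{g}$ with $\sN(\vm{g})=1$. We may write $\vm{R}_b\vm{U}\vm{g}_b=\|\vm{U}\vm{g}_b\|_2\vm{\theta}_b$ with independent uniform unit vectors $\vm{\theta}_b$. Then $F=\|\vm{\Phi}\vm{g}\|_2$ is $1$-Lipschitz in $(\vm{\theta}_b)$, and $\E F^2=m/p$. By \eqref{eq:conc}, for $m$ above an absolute constant, $|\sqrt{p/m}\,F-1|\le1/4$ except with probability $2\e^{-c'm}$.

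On each $k$-dimensional coordinate subspace, $\sN$ is a Euclidean seminorm and $\vm{\Phi}$ vanishes where $\sN$ does. The unit sphere of $\sN$ there has a $1/8$-net of size at most $17^k$. The estimate on the net implies the claimed bounds on the whole subspace. A union bound over at most $(17\e Qd/k)^k$ points finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:split}
Let $\sN$ be a seminorm with $\sN\le\|\cdot\|_2$, and let $0<\alpha\le\beta$. Suppose that $\alpha\sN(\vm{g})\le\|\vm{\Phi}\vm{g}\|_2\le\beta\sN(\vm{g})$ for all $k$-sparse $\vm{g}$. Then $\sN(\vm{g})\le(1+\beta/\alpha)\|\vm{g}\|_1/\sqrt{k}$ on $\ker\vm{\Phi}$.
\end{lemma}

\begin{proof}
Split $\vm{g}=\vm{g}^0+\vm{g}^1+\cdots$ into groups of $k$ entries in decreasing order of magnitude. Since $\|\vm{g}^i\|_2\le\|\vm{g}^{i-1}\|_1/\sqrt{k}$, we have $\sigma:=\sum_{i\ge1}\sN(\vm{g}^i)\le\|\vm{g}\|_1/\sqrt{k}$. If $\vm{\Phi}\vm{g}=\vm{0}$, then $\alpha\sN(\vm{g}^0)\le\sum_{i\ge1}\|\vm{\Phi}\vm{g}^i\|_2\le\beta\sigma$. Now use $\sN(\vm{g})\le\sN(\vm{g}^0)+\sigma$.
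\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:haar}]
Put $\tau=\sqrt{(\log T)/M}$. Let $F(\vm{w})$ be the Euclidean distance from $\vm{D}^{\trans}\vm{w}$ to $[-\tau,\tau]^{TM}$. For a fixed unit vector $\vm{w}$, it is a $1$-Lipschitz function of the independent uniform unit vectors $\vm{O}_t^{\trans}\vm{w}$. With $z$ standard normal,
\[
\lim_{M\to\infty}\E F(\vm{w})^2=T\,\E\big(|z|-\sqrt{\log T}\big)_+^2=T^{1/2-o(1)},
\]
where $o(1)$ refers to $T\to\infty$. For large $T$ and $M$, \eqref{eq:conc} gives $F(\vm{w})\ge T^{1/5}$ except with probability $2\exp(-cMT^{2/5})$.

The function $F$ is $\sqrt{T}$-Lipschitz in $\vm{w}$, and the unit sphere has a $T^{-1/2}$-net of size at most $(1+2\sqrt{T})^M$. With probability tending to one, $F$ is therefore positive on the whole sphere. In that case $\|\vm{D}^{\trans}\vm{w}\|_\infty\ge\tau\|\vm{w}\|_2$ for all $\vm{w}$.

Let $\vm{s}=\operatorname{sign}\vm{x}$ have $K$ non-zero entries. If $\vm{x}$ solves \eqref{eq:bp}, there is a $\vm{w}$ with $\|\vm{D}^{\trans}\vm{w}\|_\infty\le1$ and $\langle\vm{w},\vm{D}\vm{s}\rangle=K$. Hence $K\le\|\vm{D}\vm{s}\|_2/\tau$. Given $\vm{D}$ and the support $S$, the signs are independent and uniform. So $\|\vm{D}\vm{s}\|_2^2$ has mean $K$ and variance at most $2\|\vm{D}_S^{\trans}\vm{D}_S\|_F^2\le2TK$. Outside an event of vanishing probability, recovery thus forces $K/M\le(1+o(1))/\log T$ as $M\to\infty$. Since $K/M\to\sum_t\rho_t$ in probability, the claim follows.
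\end{proof}

\begin{thebibliography}{99}

\bibitem{DH} D.~L. Donoho and X.~Huo, ``Uncertainty principles and ideal atomic decomposition,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.

\bibitem{DT} D.~L. Donoho and J.~Tanner, ``Counting faces of randomly projected polytopes when the projection radically lowers dimension,'' \emph{J. Amer. Math. Soc.}, vol.~22, 2009.

\bibitem{V} M.~Vehkaper\"a, Y.~Kabashima, S.~Chatterjee, E.~Aurell, M.~Skoglund, and L.~Rasmussen, ``Analysis of sparse representations using bi-orthogonal dictionaries,'' arXiv:1204.4065.

\bibitem{KVC} Y.~Kabashima, M.~Vehkaper\"a, and S.~Chatterjee, ``Typical $l_1$-recovery limit of sparse vectors represented by concatenations of random orthogonal matrices,'' arXiv:1208.4696.

\bibitem{Chen} Z.~Chen, Y.~Zhang, Y.~Ji, Z.~Dong, and W.~Liu, ``A projection criterion for Gaussian phase transitions in basis pursuit,'' arXiv:2612.44452.

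\bibitem{MT} M.~B. McCoy and J.~A. Tropp, ``Sharp recovery bounds for convex demixing, with applications,'' \emph{Found. Comput. Math.}, vol.~14, 2014.

\bibitem{TR} T.~Tanaka and J.~Raymond, ``Optimal incorporation of sparsity information by weighted $\ell_1$ optimization,'' arXiv:1001.1873.

\bibitem{OKH} S.~Oymak, M.~A. Khajehnejad, and B.~Hassibi, ``Recovery threshold for optimal weight $\ell_1$ minimization,'' in \emph{Proc. IEEE ISIT}, 2012.

\bibitem{BCDH} R.~G. Baraniuk, V.~Cevher, M.~F. Duarte, and C.~Hegde, ``Model-based compressive sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{IR} P.~Indyk and I.~Razenshteyn, ``On model-based RIP-1 matrices,'' arXiv:1304.3604.

\bibitem{DIPW} K.~Do~Ba, P.~Indyk, E.~Price, and D.~P. Woodruff, ``Lower bounds for sparse recovery,'' in \emph{Proc. SODA}, 2010.

\bibitem{FPRU} S.~Foucart, A.~Pajor, H.~Rauhut, and T.~Ullrich, ``The Gelfand widths of $\ell_p$-balls for $0<p\le1$,'' \emph{J. Complexity}, vol.~26, 2010.

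\bibitem{Elias} P.~Elias, ``Universal codeword sets and representations of the integers,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.

\bibitem{HT} M.~Hardt and K.~Talwar, ``On the geometry of differential privacy,'' in \emph{Proc. STOC}, 2010.

\bibitem{FHS} J.~Fox, H.~Huang, and B.~Sudakov, ``On graphs decomposable into induced matchings of linear sizes,'' arXiv:1512.07852.

\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, vol.~28, 2008.

\bibitem{Ledoux} M.~Ledoux, \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\end{thebibliography}

\end{document}
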